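# Adaptive Estimation of Linear Functionals in High Dimensional Linear Models: The Price of Not Knowing the Structure

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study estimation of $x^\top\beta$ when the coefficient vector $\beta$ lies in one of several symmetric convex classes, not necessarily nested, and it is not known which. The design is Gaussian with a covariance matrix known only up to constant factors. The noise level $\sigma$ is known and the signal-to-noise ratio is bounded. Under a regularity condition on metric entropy, we determine, up to factors $n^{o(1)}$ and for every $x$, which errors and which confidence interval lengths can be attained on the classes simultaneously. The answer is a between-class modulus of continuity, evaluated at an explicit noise level that depends on the pair of classes. It is exact for pairs whose level is at most $\sigma n^{-1/4}$, which includes every pair with one member of entropy radius at most $\sigma n^{-1/2}$. It is also exact for all pairs of classes invariant under permutations and sign changes, if $p\ge n^2$ and $\log p=n^{o(1)}$. For the remaining pairs our bounds need not match. As a consequence, when $p\ge n^{1+c}$ and $\log p=n^{o(1)}$, a coefficient that is estimable at rate $n^{-1/2}$ on a sparse class and on a dense class can be estimable only at rate $n^{-1/4}$ on their union. In the same dimensions, adaptation across $\ell_q$ balls costs no power of $n$ for $1\le q\le2$, but does once any $q>2$ is admitted.

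**Keywords:** Adaptation, between-class modulus, metric entropy, non-sparse coefficients, unknown covariance

## 1 Introduction

In a linear model with more predictors than observations, estimating a linear functional $x^\top\beta$ usually requires an assumption on $\beta$. The coefficients may be sparse, or numerous and individually small, or concentrated on a few principal components. These assumptions are not nested, and the analyst rarely knows which one is right. Zhao, Zhou and Liu (2024) addressed this difficulty by building pointwise estimators from different sources of information and choosing among them by cross validation. Their guarantees are upper bounds, which are informative when the eigenvalues decay or a good initial estimator exists. This leaves a basic question open: *when can one estimator do as well as if the right structure were known, and how much is lost when none can?*

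An example shows that the loss can be large. Let $p=n^2$, let the covariance matrix be unknown but well conditioned, and let the target be $\beta_1$. Consider a sparse class $\{\|\beta\|_1\le\sigma\}$ and a dense class $\{\|\beta\|_\infty\le\sigma/\sqrt n,\ \|\beta\|\le\sigma\}$. Corollary 1 gives the following minimax errors, in units of $\sigma$ and up to factors $n^{o(1)}$.

| Information on $\beta$ | $\sigma$ known | $\sigma$ known up to a constant factor |
|---|---|---|
| sparse | $n^{-1/2}$ | $n^{-1/2}$ |
| dense | $n^{-1/2}$ | $n^{-1/2}$ |
| sparse or dense | $n^{-1/4}$ | $1$ |

If the covariance matrix is known, every entry is $n^{-1/2}$.

For white noise and fixed designs the theory is classical. A modulus of continuity gives the minimax error on one convex class (Donoho, 1994). A between-class modulus governs unions and adaptation (Cai and Low, 2004a, 2004b, 2005; Juditsky and Nemirovski, 2020). Armstrong, Kolesár and Kwon (2026) apply the modulus to regression, conditionally on the design. However, conditional lower bounds allow $\beta$ to depend on the realized design, so they do not carry over to random designs.

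For random designs with unknown covariance, sharp results concern particular classes. Cai and Guo (2017), Javanmard and Montanari (2018) and Xie and Huang (2026) treat sparse vectors, whose classes are nested. Bradic, Fan and Zhu (2022) treat dense vectors with a sparse precision row. Lu (2026) finds the rate on a Euclidean ball when $p\asymp n$. We know of no theory for non-nested classes in this model. We develop one in three steps.

First, we attach two radii to each class. The *entropy radius* $\tau$ measures how much bias the class can conceal when the covariance is unknown. The *checking radius* $\nu$ measures how precisely the residual sum of squares can confirm the class. For any family of symmetric convex classes we construct an estimator and a confidence interval that treat the pair $(i,j)$ as if the noise level were
$$t_{ij}=\min\{\tau_i+\tau_j,\ \nu_i,\ \nu_j\}.$$

Second, we prove lower bounds for every pair of classes and every $x$. For regular classes they match the upper bounds, up to $n^{o(1)}$, in the two regimes stated in the abstract. The main tool shows that any class with enough entropy can imitate a small shift of $\beta$ in an arbitrary direction, including directions that lie outside the class.

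Third, we apply the results to sparse and non-sparse coefficients, where the boundary of free adaptation is $q=2$, and to confidence intervals.

Section 2 introduces the framework and the procedure, and Section 3 states the general results. Section 4 applies them and Section 5 discusses their limits. All proofs are in the Supplementary Materials.

**Notations.** We write $\|\cdot\|$ for the Euclidean or operator norm, $B_q$ for the unit $\ell_q$ ball, $B=B_2$, and $P_F$ for the orthogonal projection on $F$. The Gaussian width is $w(U)=E\sup_{u\in U}\langle u,g\rangle$ with $g\sim N(0,I)$. Put $\Lambda=\log n$. Constants $c,C>0$ depend only on the number $\kappa$ below, and $n$ is assumed larger than such a constant. Along a sequence of problems, $a\lessapprox b$ means $a\le n^{o(1)}b$, uniformly in $x$ and in the classes. If both directions hold we write $a\approx b$.

## 2 A framework for several candidate structures

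We observe $\mathbf Y=\mathbf X\beta+\varepsilon$. The $n$ rows of $\mathbf X$ are i.i.d. $N(0,\Sigma)$ in $\mathbb R^p$, and $\varepsilon\sim N(0,\sigma^2I_n)$ is independent of $\mathbf X$. The level $\sigma$ is known unless stated otherwise. The matrix $\Sigma$ is unknown, subject to
$$\Sigma_0\preceq\Sigma\preceq\kappa\Sigma_0$$
for a given positive definite $\Sigma_0$ and a fixed $\kappa>1$. The spectrum of $\Sigma_0$ is arbitrary. After a linear change of variables we take $\Sigma_0=I$.

A *class* is a compact convex set $K=-K\subset\sigma B$. Classes $K_1,\dots,K_M$ and a vector $x$ are given. We use two notions of simultaneous performance.

- A vector $(R_1,\dots,R_M)$ is an *attainable error profile* if some estimator satisfies $P(|\hat\gamma-x^\top\beta|\le R_i)\ge0.95$ for all $i$, all $\beta\in K_i$ and all $\Sigma$.
- It is an *attainable length profile* if, for the same parameters, some interval covers $x^\top\beta$ with probability at least $0.95$ and has length at most $R_i$ with probability at least $0.95$.

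The *minimax error* on $\bigcup_iK_i$ is the infimum of those $R$ for which $(R,\dots,R)$ is an attainable error profile.

### 2.1 The modulus and the two radii

Define
$$\omega_K(t)=\max\{x^\top\delta:\delta\in K,\ \|\delta\|\le t\},\qquad \omega_{ij}=\omega_{K_i+K_j}.$$
These functions are concave and nondecreasing, and they vanish at $0$.

Let $r_m(K)$ be the smallest $r$ such that at most $e^m$ balls of radius $r$, centered in $K$, cover $K$. Put
$$\tau(K;m)=\sigma/\sqrt n+r_m(K).$$
The *entropy radius* is $\tau(K)=\tau(K;n)$. A class is *regular* if
$$\tau(K;n/\Lambda^{17})\lessapprox\tau(K;ne^{2\sqrt\Lambda}).$$
This says that the radius does not drop by a power of $n$ while the entropy level stays within $n^{1+o(1)}$.

The *checking radius* is
$$\nu(K)=\sigma n^{-1/4}+\inf\Big\{r+\big(\sigma w(U)/\sqrt n\big)^{1/2}:\ K\subset F+U+rB\Big\}.\tag{2.1}$$
The infimum is over subspaces $F$ with $\dim F\le n/\Lambda^9$, symmetric compact convex sets $U$, and $r\ge0$. The sets $F$ and $U$ correspond to the two sources of information in Zhao et al. (2024): low rank, and small width as for an $\ell_1$ ball. Every class of small entropy has such a decomposition.

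**Proposition 1.** *Every class satisfies $\nu(K)\le C\{\sigma\,\tau(K;n/\Lambda^{17})\}^{1/2}$.*

Call $K$ *exchangeable* if it is invariant under permutations and sign changes of the coordinates in some orthonormal basis. Different classes may use different bases. Let $h_s$ be the largest $h$ such that $K$ contains a vector with $s$ coordinates equal to $h$ and the others zero. Put
$$u(K)=\max_{n\le s\le p}\sqrt s\,h_s,\qquad v(K)=\max_{1\le s\le p}\sqrt s\,\min(h_s,\sigma/\sqrt n).$$

**Proposition 2.** *Suppose that $p\ge n^{1+c_0}$ for a fixed $c_0>0$ and that $\log p=n^{o(1)}$. Then every exchangeable class is regular, and*
$$\tau(K)\approx\sigma/\sqrt n+u(K),\qquad \nu(K)\lessapprox\sigma n^{-1/4}+v(K).$$

### 2.2 Estimating within a class and checking a class

Let $Q\subset2\sigma B$ be symmetric, compact and convex, and let $t\ge r_{3n/\Lambda^8}(Q)+\sigma/\sqrt n$. Let $L$ be the symmetric convex hull of a $t$-net of $Q$ with at most $e^{3n/\Lambda^8}$ points. Define
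$$T_{Q,t}=\hat a^\top\mathbf Y,\qquad \hat a\in\arg\min_{a\in\mathbb R^n}\Big\{\max_{\delta\in L}|x^\top\delta-a^\top\mathbf X\delta|+\sqrt n\,t\|a\|\Big\}.\tag{2.2}$$
This is a linear estimator of Donoho's type, computed for $L$ instead of $Q$.

For each $K_i$ write $\nu_i=\nu(K_i)$. Fix $(F_i,U_i,r_i)$ for which the expression in braces in (2.1) is at most $\nu_i$. Since $r_i\le\nu_i\le2\sigma$, we may replace $U_i$ by $(P_{F_i^\perp}U_i)\cap3\sigma B$. Put $z=4\sqrt{\log 2M}$. We *accept* class $i$ if
$$\min_{b\in F_i+U_i}\frac{\|\mathbf Y-\mathbf Xb\|}{\sqrt{n-\dim F_i}}\le\sigma+C_1z\nu_i^2/\sigma.\tag{2.3}$$
With high probability, acceptance certifies that $\beta$ lies in
$$K_i^+=(F_i+U_i+C_2\sqrt z\,\nu_iB)\cap\sigma B\supset K_i.$$
The constants $C_1,C_2$ are chosen in Lemma 3.

### 2.3 The adaptive procedure

Let $\tau_i^+=\tau(K_i;n/\Lambda^{17})$ and, for a large constant $C_3$,
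$$t_{ij}^+=\min\{\tau_i^++\tau_j^+,\nu_i,\nu_j\},\qquad D^+_{ij}=C_3\Lambda^4z\,\omega_{ij}(t_{ij}^+).$$

**Algorithm 1: Estimator and interval for a target profile $(R_1,\dots,R_M)$**

1. Let $\mathcal A$ be the set of classes accepted by (2.3).
2. For each unordered pair $\{i,j\}$, including $i=j$, take $Q=K_i+K_j$ if $t_{ij}^+=\tau_i^++\tau_j^+$. Otherwise label the pair so that $t^+_{ij}=\nu_i$, and take $Q=K_i+(K_j\cap K_i^+)$. Let $I_{ij}=I_{ji}$ be the interval $T_{Q,t}\pm D_{ij}^+$, where $t=C\Lambda^4zt^+_{ij}$.
3. For $i\in\mathcal A$, let $I_i=\bigcap_{j\in\mathcal A}I_{ij}$.
4. Among the nonempty $I_i$, choose one with the smallest $R_i$. Its midpoint is the estimator. The convex hull of $\bigcup_{i\in\mathcal A}I_i$ is the confidence interval. If there is no nonempty $I_i$, return $0$ and $\{0\}$.

The pairwise comparison in Steps 3 and 4 follows Cai and Low (2004a, 2005) and Juditsky and Nemirovski (2020).

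## 3 Attainable profiles

### 3.1 An upper bound for every family

**Theorem 1.** *Let $K_1,\dots,K_M$ be any classes, with $\log M\le\sqrt n$.*

1. *If $R_i+R_j\ge D_{ij}^+$ for all $i,j$, then Algorithm 1 attains the error profile $(4R_i)_i$.*
2. *Its interval attains the length profile $(4\max_jD^+_{ij})_i$.*

### 3.2 A lower bound for every pair

For an integer $1\le k\le\Lambda$, let $\tau_i^-=\tau(K_i;\Lambda^5n^{1+1/k})$. Define
$$t_{ii}^-=\tau_i^-,\qquad t_{ij}^-=\min\{\tau_i^-+\tau_j^-,\ \sigma n^{-1/4}\}\quad(i\ne j).$$

**Theorem 2.** *For any classes, any $x$ and all $i,j$, every attainable error profile satisfies*
$$R_i+R_j\ge e^{-Ck}\omega_{ij}(t_{ij}^-).$$
*Every attainable length profile satisfies the same bound with $\min(R_i,R_j)$ in place of $R_i+R_j$.*

Neither theorem restricts $p$.

### 3.3 The exact price

Write $\tau_i=\tau(K_i)$, $t_{ij}=\min\{\tau_i+\tau_j,\nu_i,\nu_j\}$ and $D_{ij}=\omega_{ij}(t_{ij})$.

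**Theorem 3.** *Let the classes be regular and let $\log M=n^{o(1)}$. Suppose that each pair $i\neq j$ satisfies one of the following conditions.*

- *(A) $t_{ij}\lessapprox\sigma n^{-1/4}$.*
- *(B) Both classes are exchangeable, $p\ge n^2$ and $\log p=n^{o(1)}$.*

*Then, up to factors $n^{o(1)}$ and for every $x$:*

1. *An error profile is attainable if and only if $D_{ij}\lessapprox R_i+R_j$ for all $i,j$.*
2. *A length profile is attainable if and only if $\max_jD_{ij}\lessapprox R_i$ for all $i$.*

*Condition (A) holds whenever $\tau_i\lessapprox\sigma/\sqrt n$, however large $K_j$ is. In that case*
$$t_{ij}\approx\min\{\tau_j,\ \sigma n^{-1/4}\}.\tag{3.1}$$
*Under (B), with $u(K_i)\le u(K_j)$, one may replace $t_{ij}$ by*
$$\sigma/\sqrt n+\min\{u(K_j),\ \sigma n^{-1/4}+v(K_i)\}.\tag{3.2}$$

Thus $D_{ii}$ is the error of an oracle who knows that $\beta\in K_i$, and $\max_{i,j}D_{ij}$ is the minimax error on the union. Adaptation is free exactly when $D_{ij}\lessapprox D_{ii}+D_{jj}$ for all pairs. It can fail because one class supplies a large modulus while the other supplies a large noise level.

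## 4 Results for two types of problems

### 4.1 Sparse or non-sparse coefficients

Here $p\ge n^{1+c_0}$, $\log p=n^{o(1)}$ and $K(q,R)=RB_q\cap\sigma B$. Constants may also depend on $c_0$.

**Corollary 1.** *Let $x=e_1$, $K_1=\sigma B_1$ and $K_2=K(q,\sigma/\sqrt n)$, where $2<q\le\infty$. The minimax error on each class is $\approx\sigma/\sqrt n$. On their union it is*
$$\approx\sigma\min\{n^{-1/4},\ n^{-1/2}p^{1/2-1/q}\}.$$
*Now let $q=\infty$, and suppose that the noise variance is only known to lie in $[\sigma^2,2\sigma^2]$. The error on each class remains $\approx\sigma/\sqrt n$, while the error on the union is at least $c\sigma\min\{1,p^{1/4}/\sqrt n\}$.*

These lower bounds apply to all estimators, including those selected by cross validation. If $\Sigma$ is known, $e_1^\top\Sigma^{-1}\mathbf X^\top\mathbf Y/n$ is unbiased with variance $O(\sigma^2/n)$ on all of $\sigma B$. The loss therefore needs both kinds of ignorance, about the structure and about the design.

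**Corollary 2.** *For every $x$ there is one estimator whose error on $K(q,R)$ is within a factor $n^{o(1)}$ of the minimax error on $K(q,R)$, simultaneously for all $1\le q\le2$ and $R\ge\sigma/n$.*

### 4.2 Confidence intervals

**Corollary 3.** *Let $K$ be regular. Among intervals with coverage $0.95$ on $K$, the optimal worst-case length is $\approx\omega_K(\tau(K))$. The optimal length at $\beta=0$ is $\approx\omega_K(\min\{\tau(K),\sigma n^{-1/4}\})$. One interval attains both.*

For a fixed design, the two lengths have the same order on every symmetric convex class (Low, 1997; Armstrong and Kolesár, 2018). Corollary 3 shows that this persists for random designs, up to $n^{o(1)}$, until the entropy radius reaches $\sigma n^{-1/4}$. Beyond that point intervals can adapt. For $K=\sigma B$, $\|x\|=1$ and $p$ as in Section 4.1, the two lengths are $\approx\sigma$ and $\approx\sigma n^{-1/4}$.

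The rate $n^{-1/4}$ is familiar from confidence balls (Li, 1989; Nickl and van de Geer, 2013). It has the same origin here, namely the fluctuation of the residual sum of squares.

## 5 Discussion

Theorem 3 reduces adaptation over non-nested classes to one inequality for each pair. It does not cover pairs that satisfy neither (A) nor (B). For such a regular pair with $\tau_i\le\tau_j$, Proposition 1 shows that the bounds of Theorems 1 and 2 differ by at most $n^{o(1)}(\sqrt n\,\tau_i/\sigma)^{1/2}$. We do not close this gap.

Some regularity is necessary. On a Euclidean ball with $p/n\to\gamma>1$, the rate is a power of $n$ that depends on $\kappa$ and $\gamma$ (Lu, 2026). Finally, the procedure uses $\Sigma_0$ and exponentially large nets, and we make no claim about computational efficiency.

# Supplementary Materials

Besides textbook inequalities, we use two published results.

**(MS)** (Milman and Szarek, 2000; stated as Proposition 5 of Artstein et al., 2004.) Let $R\ge2$ and $H\ge1$. Suppose that $L$ is the convex hull of at most $e^H$ points of $RB$ and is covered by $e^H$ unit balls. Then $w(L\cap B)\le C(\log R)^3\sqrt H$.

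**(MD)** (Liaw et al., 2017.) Let $\Gamma$ be a standard Gaussian matrix with $N$ rows, let $\mathcal T$ be bounded and let $z\ge1$. With probability at least $1-2e^{-z^2}$,
$$\sup_{y\in\mathcal T}\big|\|\Gamma y\|-\sqrt N\|y\|\big|\le C\Big(w(\mathcal T)+z\sup_{y\in\mathcal T}\|y\|\Big).$$

## A Decomposing a class

**Lemma 1.** *Let $Q\subset2\sigma B$ be symmetric, compact and convex, let $H\ge1$ and let $r\ge\sigma/n$. Let $S\subset Q$ be an $r$-net with $|S|\le e^H$, and put $L=\operatorname{conv}(S\cup-S)$. There is a subspace $F$ with*
$$\dim F\le C\Lambda^7H,\qquad w(P_{F^\perp}L)\le C\Lambda^4r\sqrt H.$$

*Proof.* Rescale so that $r=1$ and $L\subset2nB$. Put $d=C_4\Lambda^6H$, with $C_4$ large. Among invertible matrices with $\|T\|\le1$, let $T$ minimize
$$\log\{w(TL)+\sqrt H\}-d^{-1}\log|\det T|.$$
The minimum exists because the objective diverges as $\det T\to0$. Since $w(L)\le Cn\sqrt H$, comparison with $T=I$ gives $-\log|\det T|\le Cd\Lambda$.

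Let $F$ be spanned by the right singular vectors of $T$ with singular values below $1/2$. Then $\dim F\le Cd\Lambda$ and $\|P_{F^\perp}y\|\le2\|Ty\|$ for all $y$. By the Sudakov–Fernique inequality, $w(P_{F^\perp}L)\le2W$, where $W=w(TL)$. It remains to bound $W$, and we may assume $W\ge\sqrt H$.

Let $f(g)$ be the almost surely unique maximizer of $\langle\cdot,g\rangle$ on $TL$, and let $A=Ef(g)g^\top$. Then $\operatorname{tr}A=W$. For any matrix $\Theta$, the derivative of $w((I+s\Theta)TL)$ at $s=0$ is $\operatorname{tr}(\Theta A)$. Rotations preserve width and contractions do not increase it, so $A$ is symmetric and positive semidefinite. Optimality of $T$ along $(I-s\Theta)T$, for $\Theta\succeq0$ and small $s>0$, gives $A\preceq(W+\sqrt H)I/d$. Hence
$$\|A\|_F^2\le2W^2/d.$$

We now isolate the linear part of $f$, as in Pisier's bound on the K-convexity constant (Pisier, 1989). Let $J=\lceil C\Lambda\rceil$. By Bernstein's inequality and the Hahn–Banach theorem, there is a signed measure $\mu$ on $[-1/2,1/2]$ of total variation at most $2J$ such that $\int P\,d\mu=P'(0)$ for all polynomials $P$ of degree at most $J$. Put
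$$\phi(g)=\int E_{g'}f\big(sg+\sqrt{1-s^2}\,g'\big)\,d\mu(s)\in2J\cdot TL.$$
This operation multiplies the Hermite component of $f$ of degree $j$ by $\int s^jd\mu$. Thus $\phi(g)$ equals $Ag$ plus components of degree above $J$, whose total $L^2$ norm is at most $2J2^{-J}\cdot2n\le1$. Therefore $E\langle\phi,g\rangle=W$ and $E\|\phi\|^2\le\|A\|_F^2+1$.

The set $TL\subset TQ$ is covered by $e^H$ unit balls. By (MS) and the Gaussian Poincaré inequality, the support function of $TL\cap B$, evaluated at $g$, has $L^2$ norm at most $C\Lambda^3\sqrt H$. Since $\phi/(2J+\|\phi\|)\in TL\cap B$, the Cauchy–Schwarz inequality gives
$$W\le C(\Lambda+W/\sqrt d)\,\Lambda^3\sqrt H.$$
For large $C_4$ the second term on the right is at most $W/2$, so $W\le C\Lambda^4\sqrt H$. ∎

**Proof of Proposition 1.** Apply Lemma 1 with $H=n/\Lambda^{17}$ and $r=\tau(K;H)$. Then $K\subset F+P_{F^\perp}L+rB$, with $\dim F\le n/\Lambda^9$ and $w(P_{F^\perp}L)\le r\sqrt n$. Since $\sigma/\sqrt n\le r\le2\sigma$, each term of (2.1) is at most $C\sqrt{\sigma r}$. ∎

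## B Proof of Theorem 1

**Lemma 2.** *Let $z\ge1$ and $t\ge r_{3n/\Lambda^8}(Q)+z\sigma/\sqrt n$. For each $\beta\in Q$ and each $\Sigma$, with probability at least $1-2e^{-z^2/2}-Ce^{-cn}$,*
$$|T_{Q,t}-x^\top\beta|\le C\omega_Q(t).$$
*With another constant $C$, this also holds for every noise variance up to $2\sigma^2$.*

*Proof.* Lemma 1 gives $F$ with $\dim F\le Cn/\Lambda$ and $w(P_{F^\perp}L)\le Ct\sqrt n$. Let $\mathcal T=\{y\in\Sigma^{1/2}L:\|y\|=s\}$. Projecting on $\Sigma^{1/2}F$ and its orthogonal complement gives
$$w(\mathcal T)\le s\sqrt{\dim F}+\sqrt\kappa\,w(P_{F^\perp}L).$$
Take $s=C't$ with $C'$ large. By (MD), with probability at least $1-2e^{-cn}$ we have $\|\mathbf X\delta\|\ge s\sqrt n/2>\sqrt n\,t$ whenever $\Sigma^{1/2}\delta\in\mathcal T$. Since $L$ is star-shaped, every $\delta\in L$ with $\|\mathbf X\delta\|\le\sqrt n\,t$ then has $\|\delta\|\le s$.

By the minimax theorem, the optimal value in (2.2) is
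$$V=\max\{x^\top\delta:\delta\in L,\ \|\mathbf X\delta\|\le\sqrt n\,t\}\le C\omega_Q(t).$$
Moreover $\|\hat a\|\le V/(\sqrt n\,t)$. Write $\beta=\delta+h$ with nonrandom $\delta\in L$ and $h\in2Q\cap tB$. Then
$$|T_{Q,t}-x^\top\beta|\le V+|x^\top h|+\|\hat a\|\|\mathbf Xh\|+|\hat a^\top\varepsilon|.$$
We have $|x^\top h|\le2\omega_Q(t)$. With the stated probability, $\|\mathbf Xh\|\le C\sqrt n\,t$ and $|\hat a^\top\varepsilon|\le\sqrt2\,z\sigma\|\hat a\|$. The claim follows. ∎

**Lemma 3.** *For suitable $C_1,C_2$, each $\beta\in\sigma B$ and each $\Sigma$, the following holds with probability at least $1-2e^{-z^2}$. Class $i$ is accepted if $\beta\in K_i$, and it is rejected if $\beta\notin K_i^+$.*

*Proof.* Drop the index $i$ and let $N=n-\dim F$. Define $\tilde\Sigma\preceq\kappa I$ by $\delta^\top\tilde\Sigma\delta=\min_{f\in F}\|\Sigma^{1/2}(\delta-f)\|^2$. Condition on the restriction of $\mathbf X$ to $F$, and project on the orthogonal complement of $\mathbf XF$. This shows that the left side of (2.3) has the law of
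$$\min_{b\in U}\|\Gamma y_b\|/\sqrt N,\qquad y_b=\big(\tilde\Sigma^{1/2}(\beta-b),\ \sigma\big),$$
where $\Gamma$ is an $N\times(p+1)$ standard Gaussian matrix.

Let $\Delta=\min_{b\in F+U}\|\Sigma^{1/2}(\beta-b)\|\le\sqrt\kappa\,\sigma$. By (MD), the statistic differs from $\sqrt{\sigma^2+\Delta^2}$ by at most
$$C\{w(U)+z\sigma\}/\sqrt n\le Cz\nu^2/\sigma.$$
Also, $\sqrt{\sigma^2+\Delta^2}-\sigma$ lies between $c\Delta^2/\sigma$ and $\Delta^2/\sigma$. If $\beta\in K$, then $\Delta\le\sqrt\kappa\,\nu$, so the class is accepted when $C_1$ is large. Conversely, acceptance forces $\Delta^2\le C_2^2z\nu^2$ when $C_2$ is large, and hence $\beta\in K^+$. ∎

**Proof of Theorem 1.** We first check that Lemma 2 applies in Step 2 of Algorithm 1. If $Q=K_i+K_j$, add nets of the two classes.

Otherwise $Q\subset2K_i^+$. The projection of $K_i^+$ on $F_i$ is covered by $(3n)^{\dim F_i}\le e^{2n/\Lambda^8}$ balls of radius $\sigma/n$. Its projection on $F_i^\perp$ lies in $U_i+C_2\sqrt z\,\nu_iB$. By Sudakov's inequality, $U_i$ is covered by $e^{n/\Lambda^8}$ balls of radius $C\Lambda^4w(U_i)/\sqrt n\le C\Lambda^4\nu_i$. Hence $r_{3n/\Lambda^8}(Q)\le C\Lambda^4z\nu_i$, as required. In both cases $\omega_Q\le\omega_{ij}$.

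Fix $\beta\in K_i$. With probability at least $0.95$, Lemma 3 holds for every class and Lemma 2 holds for every set $Q$ of Step 2 that contains $\beta$. We work on this event, on which $i\in\mathcal A$.

If $j\in\mathcal A$, then $\beta\in K_i\cap K_j^+$, so $\beta$ belongs to the set $Q$ of the pair $\{i,j\}$. Thus $x^\top\beta\in I_{ij}$ for all $j\in\mathcal A$, which means $x^\top\beta\in I_i$. Since $I_j\subset I_{ij}$, every point of $I_j$ is within $2D^+_{ij}$ of $x^\top\beta$. This proves part 2. The index $j$ chosen in Step 4 has $R_j\le R_i$, so the error is at most $2D_{ij}^+\le4R_i$. ∎

## C Lower bounds

Say that $K_i$ and $K_j$ are *confusable at distance $g$* if there are a number $y$ and two priors on $(\beta,\Sigma)$ with these properties:

- Under the first prior, $\beta\in K_i$ and $x^\top\beta\le y$ almost surely.
- Under the second prior, $\beta\in K_j$ almost surely, and $x^\top\beta\ge y+g$ with probability at least $1/2$.
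- The two laws of the data are within $1/10$ in total variation.

In this case every attainable error profile has $R_i+R_j\ge g$. Indeed, under the second prior the events $\hat\gamma\le y+R_i$ and $\hat\gamma\ge y+g-R_j$ have probabilities at least $0.85$ and $0.45$, so they intersect.

Similarly, every attainable length profile has $\min(R_i,R_j)\ge g$. Under the second prior, the upper endpoint is at least $y+g$ with probability at least $0.45$. It is at most $y+R_i$ with probability at least $0.8$, and at most $y+R_j$ with probability at least $0.8$.

### C.1 A prior from entropy

Call a finitely supported symmetric random unit vector $\xi$ *$(m,k)$-spread* if $E\xi\xi^\top\preceq(2/m)I$ and, for an independent copy $\xi'$,
$$E\exp(t\langle\xi,\xi'\rangle)\le\exp(t^2/m)\qquad\text{for }|t|\le48kn.$$

**Lemma 4.** *Let $m\ge n$, and suppose that $\rho=r_{Cm\Lambda}(K)\ge\sigma/\sqrt n$ for a large constant $C$. There is a vector $\xi$ that is $(m,k)$-spread for every $k$ and satisfies $x^\top\xi=0$ and $(\rho/16)\xi\in K$.*

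*Proof.* Let $K_0=K\cap x^\perp$, and let $\beta_*$ maximize $x^\top\beta$ on $K$. Then $K\subset2K_0+[-\beta_*,\beta_*]$. The segment is covered by $O(\sqrt n)$ balls of radius $\rho/8$. Hence covering $K_0$ at radius $\rho/8$ takes at least $e^{Cm\Lambda/2}$ balls.

There are $O(\Lambda)$ dyadic scales between $\rho/8$ and $\sigma$. So, for some $r\ge\rho/8$, some ball of radius $2r$ contains an $r$-separated set $S\subset K_0$ with $H=\log|S|\ge16m$. Translate the center of this ball to the origin; only differences of points of $S$ will be used.

For a law $\pi'$ on $S$, write $\mu(\pi')$ for its mean. Let $\pi$ maximize
$$\Phi(\pi')=\operatorname{Ent}(\pi')+\frac H{8r^2}\|\mu(\pi')\|^2,$$
where $\operatorname{Ent}$ is Shannon entropy. The maximizer has full support, and the first-order condition gives $\pi(y)\propto\exp\{H\langle\mu(\pi),y\rangle/(4r^2)\}$. Substituting this into $\Phi(\pi')\le\Phi(\pi)$ yields
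$$\mathrm{KL}(\pi'\,\|\,\pi)\ge\frac H{8r^2}\|\mu(\pi')-\mu(\pi)\|^2\qquad\text{for all }\pi'.$$
As in Bobkov and Götze (1999), the Gibbs variational formula turns this into
$$E\exp\langle y,V-\mu(\pi)\rangle\le\exp(2r^2\|y\|^2/H),\qquad V\sim\pi.$$

Comparison with the uniform law gives $\operatorname{Ent}(\pi)\ge H/2$. By Fano's inequality, $\pi$ has no atom larger than $3/4$. Hence two independent draws satisfy $P(V\ne V')\ge1/4$.

Let $\xi$ be $(V-V')/\|V-V'\|$, conditioned on $V\ne V'$. Then $\xi$ is symmetric and $(r/2)\xi\in K_0$. Moreover,
$$Ee^{\langle y,\xi\rangle}-1\le4\big\{E\cosh\langle y/r,V-V'\rangle-1\big\}\le4\big(e^{4\|y\|^2/H}-1\big)\le e^{\|y\|^2/m}-1.$$
Both properties of a spread vector follow. ∎

### C.2 A chain with an invisible link

Kong and Valiant (2018) and Verzelen and Gassiat (2018) hide a dense signal by matching moments of the covariance under rotation-invariant priors. A general class has no such invariance. We instead connect $\mathbf Y$ to a chosen direction through a long chain of factors, and show that one link cannot be seen.

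Put $a=\min\{1,\sqrt{(\kappa-1)/8}\}$ and let $N\in\{k+1,2k+1\}$. Take independent vectors $f_0,\dots,f_N,\varepsilon'\sim N(0,I_n)$, independent copies $\xi_1,\dots,\xi_N$ of an $(m,k)$-spread vector, and independent standard Gaussian $n\times p$ matrices $Z_l$. For $b\geq0$ and $s^2\in[\sigma^2/2,\sigma^2]$, define
$$W_l=Z_l+a\sqrt N\,(f_l-f_{l-1})\xi_l^\top\quad(1\le l\le N),\qquad \mathbf Y=bf_N+s\varepsilon'.\tag{C.1}$$
The *cut chain* is obtained by replacing $W_{k+1}$ with $Z_{k+1}$.

**Lemma 5.** *Let $1\le k\le\Lambda$ and $m\ge Ck^2n^{1+1/k}$. Suppose that either $N=2k+1$, or $N=k+1$ and $k^2n^2b^4\le cm\sigma^4$. Then the laws of $(f_0,W_1,\dots,W_N,\mathbf Y)$ in the chain and in the cut chain are within $1/100$ in total variation.*

*Proof.* Condition every $f_l$ on $\|f_l\|^2\le4n$. This changes each law by at most $(N+1)e^{-cn}$. A vector $h$ conditioned in this way satisfies
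$$E\exp\{\langle h,y\rangle^2/(16n)\}\le2\qquad\text{whenever }\|y\|^2\le4n.\tag{C.2}$$

*Step 1: two posterior draws.* Suppose that we observe $S(\theta)$ plus standard Gaussian noise, where $\theta$ has some prior. Let $E_{\rm post}$ denote expectation over the observation and two independent posterior draws $\theta,\theta'$. Let $E_{\rm prior}$ denote expectation over two independent prior draws. For every $\varphi\ge0$,
$$E_{\rm post}\,\varphi(\theta,\theta')\le\Big\{E_{\rm prior}\,\varphi(\theta,\theta')^2e^{\langle S(\theta),S(\theta')\rangle}\Big\}^{1/2}.\tag{C.3}$$
To see this, let $\mathcal L_\theta$ be the likelihood ratio against pure noise, and let $E_0$ be expectation under pure noise. The left side equals
$$E_0\Big[\iint\varphi\,\mathcal L_\theta\mathcal L_{\theta'}\Big/\int\mathcal L_\theta\Big],$$
with integrals taken against the prior. By Cauchy–Schwarz, this is at most $E_0(\iint\varphi^2\mathcal L_\theta\mathcal L_{\theta'})^{1/2}$. Now use Jensen's inequality and $E_0\mathcal L_\theta\mathcal L_{\theta'}=e^{\langle S(\theta),S(\theta')\rangle}$.

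*Step 2: contraction along the chain.* Put $\gamma=N^2/m$ and $\eta=4096n\gamma$. By assumption, $\eta\le c'n^{-1/k}$ with $c'$ as small as we wish. For $f,f',h,h'$ of norm at most $2\sqrt n$, the spread property gives
$$E_{\xi,\xi'}\,e^{a^2N\langle h-f,h'-f'\rangle\langle\xi,\xi'\rangle}\le e^{4\gamma\{\langle h,h'\rangle^2+\langle h,f'\rangle^2+\langle f,h'\rangle^2+\langle f,f'\rangle^2\}}.\tag{C.4}$$
Let $A_l=\log E\exp(16\gamma\langle f,f'\rangle^2)$, where $f,f'$ are independent draws from the posterior of $f_l$ given $(f_0,W_1,\dots,W_l)$. The norm bound gives $A_0\le n$.

Apply (C.3) to $W_l$, conditionally on the earlier observations. Take $\theta=(f,h,\xi)=(f_{l-1},f_l,\xi_l)$ and $\varphi=\exp\{\langle h,h'\rangle^2/(256n)\}$. Average over the earlier observations by Jensen's inequality. Under the conditional prior, $h,h',\xi,\xi'$ are independent of $(f,f')$. So (C.4), Hölder's inequality with four equal exponents, and (C.2) give
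$$E_{\rm post}\,\varphi\le\big(2^{3/4}e^{A_{l-1}/4}\big)^{1/2}\le e^{(1+A_{l-1})/2}.$$
Since $e^{A_l}=E_{\rm post}\varphi^\eta\le(E_{\rm post}\varphi)^\eta$, we obtain $A_l\le\eta(1+A_{l-1})/2$. Therefore
$$A_k\le\eta+\eta^kn\le2c'.$$

*Step 3: the other end.* Define $A^*$ in the same way for the posterior of $f_{k+1}$ given $(\mathbf Y,W_N,\dots,W_{k+2})$. If $N=2k+1$, run Step 2 backwards for $k$ steps, starting from the trivial bound $n$. This gives $A^*\le2c'$.

If $N=k+1$, only $\mathbf Y$ is observed. Apply (C.3) to $\mathbf Y/s$ with the same $\varphi$, and use $b^2t/s^2\le t^2/(128n)+32nb^4/s^4$ together with (C.2). This gives $A^*\le\eta(1+64nb^4/\sigma^4)$, which is again as small as we wish.

*Step 4: the cut.* The observations in Steps 2 and 3 are independent of each other, and their joint law is the same in both chains. Given them, $f_k$ and $f_{k+1}$ are independent. Hence the $\chi^2$ divergence of the chain from the cut chain, plus one, is the expectation of the left side of (C.4). Here $f,f'$ are posterior draws of $f_k$, and $h,h'$ are posterior draws of $f_{k+1}$. Hölder's inequality, (C.2) and Jensen's inequality give
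$$1+\chi^2\le\exp\{(A_k+A^*)/4+\eta\}.$$
The right side is as close to one as we wish. ∎

### C.3 From the chain to regression

**Lemma 6.** *Let $1\le k\le\Lambda$ and $m\ge Ck^3n^{1+1/k}$. Let $\xi$ be $(m,k)$-spread with $\rho\xi\in K_j$. Then $K_i$ and $K_j$ are confusable at distance $e^{-Ck}\omega_{ij}(\rho)$ in each of the following cases.*

- *(a) $i=j$ and $x^\top\xi=0$.*
- *(b) $\rho\le\sigma n^{-1/4}$.*
- *(c) $n^2\rho^4\le m\sigma^4$, and some finitely supported symmetric random unit vector $\zeta$ satisfies $\rho\zeta\in K_i$ and $E\exp(n\rho^2\langle\zeta,\zeta'\rangle/\sigma^2)\le5$.*
- *(d) $n^2\rho^4\le m\sigma^4$, and the noise variance is allowed to range over $[\sigma^2,2\sigma^2]$.*

*Proof.* We may assume $\omega_{ij}(\rho)>0$. Let $\delta=\delta_i+\delta_j$ attain this value, with $\delta_i\in K_i$ and $\delta_j\in K_j$. Take $N=2k+1$ in case (a) and $N=k+1$ otherwise. For a small constant $\epsilon_0$, put
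$$\xi_0=\delta/\|\delta\|,\qquad b=\frac{\epsilon_0a\|\delta\|}{2N},\qquad \mathbf X=af_0\xi_0^\top+N^{-1/2}\sum_{l=1}^NW_l.$$
The hypotheses of Lemma 5 then hold in every case.

*The chain is nearly a regression model.* Let $\Xi=(\xi_0,\dots,\xi_N)$ and $G=\Xi^\top\Xi$. Given $\Xi$, the rows of $(\mathbf X,\mathbf Y)$ are i.i.d. centered Gaussian vectors, with
$$\operatorname{cov}(X)=\Sigma_\Xi=I+a^2\Xi\Omega\Xi^\top,\qquad \operatorname{cov}(X,Y)=ab\,\xi_N.$$
Here $\Omega$ is tridiagonal, with diagonal $(1,2,\dots,2)$ and off-diagonal entries $-1$.

We have $E\|G-I\|^2\le2(N+1)^2/m$. On the event $\mathcal G=\{\|G-I\|\le1\}$, we have $I\preceq\Sigma_\Xi\preceq\kappa I$. The same holds for the design covariance $\Sigma'_\Xi$ of the cut chain.

Index vectors by $0,\dots,N$. The solution of $(I+a^2\Omega)\alpha=ae_N$ is
$$\alpha_l=\frac{\cosh\{(l+1/2)\psi\}}{a\cosh\{(N+3/2)\psi\}},\qquad \cosh\psi=1+\frac1{2a^2}.$$
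In particular $e^{-Ck}\le\alpha_l\le1/a$. Put $\beta_\Xi=b\,\Xi\alpha$, and choose $s^2=\sigma^2-b^2(1-a\alpha_N)$ in (C.1). Then
$$\operatorname{var}(Y)=\sigma^2+b_*^2,\qquad b_*^2=ab^2\alpha_N\le b^2,$$
and
$$\Sigma_\Xi\beta_\Xi=ab\,\xi_N+a^2b\,\Xi\Omega(G-I)\alpha.$$

On $\mathcal G$, the regression vector $\beta^\circ=ab\Sigma_\Xi^{-1}\xi_N$ of the chain is therefore within $Cb\sqrt N\|G-I\|$ of $\beta_\Xi$. The residual variance $\operatorname{var}(Y)-ab\,\xi_N^\top\beta^\circ$ is within $Cb^2\sqrt N\|G-I\|$ of $\sigma^2$, and it lies in $[\sigma^2/2,2\sigma^2]$. Hence, given $\Xi$, the Kullback–Leibler divergence between the chain and the regression model $(\beta_\Xi,\Sigma_\Xi,\sigma)$ is at most $CnN\|G-I\|^2$.

Draw $\Xi$ conditionally on $\mathcal G$, and let $P$ be the resulting mixture of regression models. Since $nN^3/m$ is small, Pinsker's inequality and Lemma 5 show that $P$ is within $1/50$ of the law $P_{\rm cut}$ of $(\mathbf X,\mathbf Y)$ in the cut chain. Moreover,
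$$\beta_\Xi=\vartheta\delta+\Delta_\Xi,\qquad \vartheta=\frac{\epsilon_0a\alpha_0}{2N}\in[e^{-Ck},1/4],\qquad \Delta_\Xi=b\sum_{l\ge1}\alpha_l\xi_l\in\tfrac12K_j.$$
The event $\mathcal G$ is invariant under sign changes of the $\xi_l$, so $\Delta_\Xi$ is symmetric.

*Case (a).* Carry out the construction with $\delta$ and with $-\delta$. Both priors are supported on $K_j$, and $x^\top\beta$ equals $\pm\vartheta\omega_{jj}(\rho)$. The two cut laws coincide. Indeed, changing the signs of $f_0,\dots,f_k$ and $\xi_1,\dots,\xi_k$ leaves every $W_l$ of the cut chain unchanged and reverses $f_0\xi_0^\top$. This proves case (a).

*The other cases.* Now $N=k+1$. Under $P_{\rm cut}$, the response $\mathbf Y\sim N(0,(\sigma^2+b_*^2)I)$ is independent of $(\mathbf X,\Xi)$. We claim that $P_{\rm cut}$ is within $1/50$ of a mixture of allowed regression models whose coefficient vector $\Delta'$ satisfies
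$$\Delta'\in\tfrac12K_i,\qquad x^\top\Delta'\le0.$$

Granting the claim, subtract $\vartheta\mathbf X\delta_i$ from $\mathbf Y$ in both mixtures. This preserves total variation. The coefficient vectors become
$$-\vartheta\delta_i+\Delta'\in K_i\qquad\text{and}\qquad\vartheta\delta_j+\Delta_\Xi\in K_j.$$
With $y=-\vartheta x^\top\delta_i$, symmetry of $\Delta_\Xi$ gives confusability at distance $\vartheta x^\top\delta$, as required.

To prove the claim, use the design covariance $\Sigma'=\Sigma'_\Xi$, with $\Xi$ conditioned on $\mathcal G$. In case (d), take $\Delta'=0$ and noise variance $\sigma^2+b_*^2$. In case (b), take $\Delta'=0$ and noise variance $\sigma^2$. The change of variance costs at most $C\sqrt n\,b^2/\sigma^2\le C\epsilon_0^2$ in total variation.

In case (c), take noise variance $\sigma^2$ and $\Delta'=b_*\zeta/(\zeta^\top\Sigma'\zeta)^{1/2}$, with $\zeta$ conditioned on $x^\top\zeta\le0$. We use the second moment computation familiar from signal detection (Ingster et al., 2010). Fix $\Sigma'$. The likelihood ratios of two such vectors $\Delta',\Delta''$ against the independent model have inner product
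$$(1-J)^{-n},\qquad J=\frac{\Delta'^\top\Sigma'\Delta''}{\sigma^2+b_*^2}.$$
Here $|J|\le\min\{1/2,\ b^2|\zeta^\top\Sigma'\zeta'|/\sigma^2\}$. With expectations over unconditioned $\zeta,\zeta'$, it follows that
$$\chi^2\le4E\big(e^{2n|J|}-1\big)\le4\big\{2E(\cosh(4nJ)-1)\big\}^{1/2}.$$
For each even $l$,
$$E(\zeta^\top\Sigma'\zeta')^l=\big\|(\Sigma'^{1/2})^{\otimes l}E\zeta^{\otimes l}\big\|^2\le\kappa^lE\langle\zeta,\zeta'\rangle^l.$$
Expand the hyperbolic cosine, and use $b\le\epsilon_0\rho$ and the assumption on $\zeta$. This gives $\chi^2\le C\epsilon_0^2$ and proves the claim. ∎

**Proof of Theorem 2.** Let $\delta_i+\delta_j$ attain $\omega_{ij}(\sigma/\sqrt n)$. With $\Sigma=I$, the models with coefficients $-\delta_i/10$ and $\delta_j/10$ have divergence at most $1/200$. So the classes are confusable at distance $\omega_{ij}(\sigma/\sqrt n)/10$.

Label the pair so that $\tau_i^-\le\tau_j^-$. The last bound suffices if $\tau_j^-\le2\sigma/\sqrt n$. Otherwise apply Lemma 4 with $m=Ck^3n^{1+1/k}$. It gives a spread vector with $x^\top\xi=0$ and $(\tau_j^-/32)\xi\in K_j$.

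If $i=j$, apply Lemma 6(a) with $\rho=\tau_j^-/32$. If $i\ne j$, apply Lemma 6(b) with $\rho=\min\{\tau_j^-/32,\sigma n^{-1/4}\}$. Concavity of $\omega_{ij}$ completes the proof. ∎

## D Exchangeable classes and the remaining proofs

**Proof of Proposition 2.** A convex set invariant under sign changes is closed under shrinking coordinates. Hence $h_s$ is nonincreasing, and the $s$th largest absolute coordinate of any $\beta\in K$ is at most $h_s$. Averaging over permutations shows that $sh_s$ is nondecreasing. Split $\beta$ into its $s_0$ largest coordinates and the rest. This gives
$$K\subset s_0h_{s_0}\log(ep)\,B_1+\sqrt{\log(ep)}\,\Big(\max_{s>s_0}\sqrt s\,h_s\Big)B,\tag{D.1}$$
where the first term is absent if $s_0=0$.

Take $s_0=n$. Since $w(B_1)\le C\sqrt{\log p}$, Sudakov's inequality gives $r_m(K)\le C(\log p)^{3/2}u(K)\sqrt{n/m}$ for $m\le n$.

For $n\le m\le cp$, let $s$ attain $u(K)$ and put $s'=\max(s,\lceil Cm\rceil)$. The class contains a cube of dimension $s'$ and half-side $sh_s/s'$. By the Varshamov–Gilbert bound, $r_m(K)\ge cu(K)\sqrt{n/m}$. These two estimates prove regularity and the formula for $\tau$.

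Next let $s_0$ be the number of indices with $h_s>\sigma/\sqrt n$. It is less than $p$, because $\sqrt p\,h_p\le\sigma$. If $s_0\ge1$, then
$$s_0h_{s_0}\le(s_0+1)h_{s_0+1}\le2s_0\sigma/\sqrt n\le2\sqrt n\,v(K)^2/\sigma.$$
Also $\sqrt s\,h_s\le v(K)$ for $s>s_0$. Using (D.1) in (2.1), with $F=\{0\}$, gives the bound on $\nu$. ∎

We need one explicit prior. Take $s$ disjoint blocks of $\lfloor p/s\rfloor$ coordinates. In each block choose one coordinate uniformly and give it the value $\pm s^{-1/2}$ with a random sign. Call the resulting vector $\xi^{(s)}$. Its covariance is at most $(2/p)I$, and
$$E\exp\big(t\langle\xi^{(s)},\xi^{(s)\prime}\rangle\big)\le\Big\{1+\frac{2s}p\big(\cosh(t/s)-1\big)\Big\}^s\le\exp\Big\{\frac{t^2}p\cosh(t/s)\Big\}.\tag{D.2}$$

**Proof of Theorem 3.** Regularity gives $t_{ij}^+\lessapprox t_{ij}$, so sufficiency follows from Theorem 1.

For necessity, take $k=\lceil\sqrt\Lambda\rceil$ in Theorem 2. Then $e^{Ck}=n^{o(1)}$ and, by regularity, $\tau_i\lessapprox\tau_i^-$. Hence $t_{ij}\lessapprox t_{ij}^-$ if $i=j$ or if (A) holds. If $\tau_i\lessapprox\sigma/\sqrt n$, Proposition 1 gives $\nu_i\approx\sigma n^{-1/4}$. This proves (A) and (3.1) in that case.

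Under (B), Proposition 2 shows that $t_{ij}$ is at most (3.2), up to a factor $n^{o(1)}$. It remains to prove the lower bound at the level (3.2). By concavity it is enough to treat the three levels
$$\sigma/\sqrt n,\qquad \min\{u(K_j),\sigma n^{-1/4}\},\qquad \min\{u(K_j),v(K_i)\}.$$
Theorem 2 and Proposition 2 cover the first two.

For the third, take $\xi=\xi^{(s)}$ in the basis of $K_j$, where $s\ge n$ attains $u(K_j)$. By (D.2), it is $(cp,2)$-spread. Take $\zeta=\xi^{(s')}$ in the basis of $K_i$, where $s'$ attains $v(K_i)$. Put $\rho=c'\min\{u(K_j),v(K_i)\}$ with $c'$ small.

Then $n\rho^2/\sigma^2\le\min(s',n)$. Since $p\ge n^2$, (D.2) bounds the expectation in Lemma 6(c) by $e^{\cosh1}<5$. Also $n^2\rho^4\le cp\,\sigma^4$ and $cp\ge Cn^{3/2}$. Lemma 6(c) with $k=2$ finishes the proof. ∎

**Proof of Corollary 1.** We have
$$u(K_1)=\sigma/\sqrt n,\qquad u(K_2)=\sigma\min\{1,n^{-1/2}p^{1/2-1/q}\}.$$
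For $t\le\sigma$ we have $\omega_{11}(t)=\omega_{12}(t)=t$, while $\omega_{22}(t)=\min(t,2\sigma/\sqrt n)$ for all $t$. Theorem 3 and (3.1) give the claims for known $\sigma$.

Suppose that the variance is unknown and $q=\infty$. Use Lemma 2 on $K_1$ and the estimator $0$ on $K_2$. For the union, fix $k>1/c_0$. By (D.2), $\xi^{(p)}$ is $(p/2,k)$-spread for large $n$, and $\sigma\xi^{(p)}\in K_2$. Apply Lemma 6(d) with $\rho=\sigma\min\{1,(p/(2n^2))^{1/4}\}$. ∎

**Proof of Corollary 2.** Let $1/q$ run over a grid of mesh at most $1/\log p$ in $[1/2,1]$, and let $R$ run over a dyadic grid in $[\sigma/n,2\sigma\sqrt p]$. This gives $M\le C\log^2p$ classes. Each $K=K(q,R)$ in the corollary satisfies $K\subset K_j\subset CK$ for some $j$.

Write $\omega_j=\omega_{K_j}$ and $\bar\tau_j=\sigma/\sqrt n+u_j$, where $u_j=u(K_j)=\min\{\sigma,R_jn^{1/2-1/q_j}\}$. By Proposition 2 and Theorem 2, the minimax error on $K$ is at least $n^{-o(1)}\omega_j(\bar\tau_j)$. By Theorem 1, it suffices to show that
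$$\omega_{ij}(\bar\tau_j)\lessapprox\omega_i(\bar\tau_i)+\omega_j(\bar\tau_j)\qquad\text{whenever }\bar\tau_i\le\bar\tau_j.$$

Let $\delta=y+y'$ with $y\in K_i$ and $y'\in K_j$. Divide each coordinate $\delta_l$ in the proportion $|y_l|:|y_l'|$. The two resulting vectors lie in $K_i$ and $K_j$, and each has norm at most $\|\delta\|$. Hence $\omega_{ij}\le\omega_i+\omega_j$, and only $\omega_i(\bar\tau_j)$ remains to be bounded.

If $u_j\le\sigma/\sqrt n$, then $\bar\tau_j\le2\bar\tau_i$ and we are done. Otherwise let $\delta\in K_i$ with $\|\delta\|\le\bar\tau_j\le2u_j$. Since $q_j\le2$, the $n$ largest coordinates of $\delta$ form a vector of $\ell_{q_j}$ norm at most $2u_jn^{1/q_j-1/2}\le2R_j$. This vector lies in $2K_j$. The remaining coordinates form a vector in $K_i$ of norm at most $u_i\sqrt{\log(ep)}$, as in (D.1). Therefore
$$\omega_i(\bar\tau_j)\le2\omega_j(\bar\tau_j)+\sqrt{\log(ep)}\,\omega_i(\bar\tau_i).\qquad∎$$

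**Proof of Corollary 3.** Apply part 2 of Theorem 3 and (3.1) to $K_1=\{0\}$ and $K_2=K$. Here $\omega_{11}=0$, $\omega_{12}=\omega_K$ and $\omega_K\le\omega_{22}\le2\omega_K$. The diagonal cases of Theorems 1 and 2 identify the worst-case length as $\omega_K(\tau(K))$, up to $n^{o(1)}$. ∎
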